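# A Quantum Empirical Mean for Heavy-Tailed Random Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the empirical mean has a quantum counterpart: one estimator with a fixed budget that is exactly unbiased, takes no information about the distribution, and has the optimal error for every tail index. We construct such an estimator. With at most $n$ queries to a quantum sampling oracle for $X\in\mathbb R^d$, it returns $\hat\mu$ with $\mathbb E\hat\mu=\mu:=\mathbb EX$ and

$$
\big(\mathbb E|\hat\mu-\mu|^p\big)^{1/p}\le C\,\min\{n,d\}^{(\frac32-\frac2p)_+}\;n^{-\frac{2(p-1)}p}\,\big(\mathbb E|X-\mu|^p\big)^{1/p}
$$

for all $p\in[1,2]$ simultaneously, where $C$ is an absolute constant. There are no logarithmic factors, and the lower bounds of Luo, Liu, Allcock, Zhang and Lui are met for every $p>1$ and every $d$. In particular, a dimension-free von Bahr–Esseen inequality with $n^2$ in place of $n$ holds exactly when $p\le4/3$. For each individual distribution, the error is also at most a constant times that of the classical empirical mean of $\max\{n,\lfloor n^2/d\rfloor\}$ samples.

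## 1 Introduction

We consider estimating $\mu=\mathbb EX$ for a random vector $X\in\mathbb R^d$ with

$$
\mathbb E|X-\mu|^p\le\sigma^p,\qquad p\in(1,2]. \tag{1}
$$

The empirical mean $\bar X_n$ uses exactly $n$ samples, is unbiased, and does not depend on $\sigma$ or $p$. By the von Bahr–Esseen inequality [2], it has the optimal error $\mathbb E|\bar X_n-\mu|^p=O(\sigma^pn^{1-p})$ for all $p$ at once.

Quantum algorithms improve this rate. For scalars, the exponent $2(p-1)/p$ goes back to Heinrich [3]. Following [4, 5], Kothari and O'Donnell [6] obtained error $O(\sigma/n)$ with constant probability for $p=2$. Random vectors with $p=2$ were treated in [7, 8]. Luo et al. [1] studied (1) in all dimensions and proved that error $\epsilon$ requires $\Omega(N_p)$ queries, where

$$
N_p=\begin{cases}(\sigma/\epsilon)^{\frac p{2(p-1)}},&1<p\le4/3,\\[2pt]
\min\Big\{d^{\frac{3p-4}{4(p-1)}}(\sigma/\epsilon)^{\frac p{2(p-1)}},\ (\sigma/\epsilon)^2\Big\},&4/3<p\le2.\end{cases} \tag{2}
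$$

Their upper bound has a larger power of $d$. A dyadic-shell estimator summarized by Senge [9, §10.31.3] has since reached (2) up to logarithms.

Removing the bias has carried further costs. For a Bernoulli variable, a random phase shift suffices [10]. For general scalar variables, Cornelissen and Hamoudi [11] make the bias small, given a variance bound. Sidford and Zhang [12] and the estimator `QUHTME` of [1] remove it by multilevel Monte Carlo. These last two estimators need the moment bound as input, lose logarithms, and have no finite worst-case query count.

This suggests a question that, to our knowledge, has not been posed: *can a quantum estimator keep all the properties of the empirical mean and still attain the full speedup?* We show that it can. Our contributions are as follows.

- We construct a quantum empirical mean, `QEM`, whose only parameters are $n$ and $d$. It makes at most $n$ queries and is exactly unbiased. It reaches error $\epsilon$ with $O(N_p)$ queries for every $p$, including the critical index $4/3$ (Theorem 3.6 and Corollary 3.8). Table 1 compares it with earlier estimators.
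- For every distribution and every $p\in[1,2]$, its $L^p$ error is at most a constant times that of the empirical mean of $\max\{n,\lfloor n^2/d\rfloor\}$ samples (Theorem 3.6).
- For scalars, it has the least variance of any unbiased $n$-query estimator on every input, up to an absolute constant (Proposition 3.9).

**Table 1.** Estimators achieving error $\epsilon$ under (1). Error is measured in $L^p$ in the rows marked unbiased, and with constant probability in the others.

| Reference | Setting | Queries | Further properties |
|---|---|---|---|
| Empirical mean | all $p,d$ | $O((\sigma/\epsilon)^{\frac p{p-1}})$ | unbiased, fixed budget, no $\sigma,p$ needed |
| [6] | $p=2$, $d=1$ | $O(\sigma/\epsilon)$ | no $\sigma$ needed |
| [8] | $p=2$ | $O(\sqrt d\,(\sigma/\epsilon)\log 2d)$ | no $\sigma$ needed |
| [12] | $p=2$ | $\tilde O(\sqrt d\,\sigma/\epsilon)$ | unbiased, expected cost, needs $\sigma$ |
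| [1] | all $p,d$ | $\tilde O(\sqrt d\,(\sigma/\epsilon)^{\frac p{2(p-1)}})$ | unbiased, expected cost, needs $\sigma,p$ |
| [9] | all $p,d$ | $\tilde O(N_p)$ | |
| **Theorem 3.6** | all $p,d$ | $O(N_p)$ | unbiased, fixed budget, no $\sigma,p$ needed |
| Lower bound [1] | all $p,d$ | $\Omega(N_p)$ | |

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of a quantum state. Inner products are antilinear in the first argument. The law of $X$ is $P$. For a function $f$, we put $Pf=\sum_xP(x)f(x)$ and $\|f\|_p=(P|f|^p)^{1/p}$. For an output $Y$ of an algorithm, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, independent even of $p$.

**Definition 2.1 (Quantum sampling oracle [1]).** An oracle for a finite-valued $X$ is a unitary $O_X$ on a space $\mathcal H$ with

$$
O_X|0\rangle=\psi:=\sum_x\sqrt{P(x)}\,|x\rangle|\psi_x\rangle,
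$$

where the $\psi_x$ are arbitrary unit vectors. A query is one use of $O_X$ or $O_X^\dagger$, possibly controlled.

Measuring $\psi$ gives a classical sample. No bound below depends on the support of $X$.

We count only queries. Operations that do not depend on the oracle are free and exact, and may use continuous ancilla registers. Every query bound for our procedures holds on every run.

## 3 A Quantum Empirical Mean

**Problem 3.1.** Given only $n$ and $d$, make at most $n$ queries and output $\hat\mu$ such that $\mathbb E\hat\mu=\mu$ for every oracle and $\|\hat\mu-\mu\|_{L^p}$ has the optimal order under (1) for every $p$ and $\sigma$.

### 3.1 Scaled Estimates

We first aim for an estimate that is unbiased up to an unknown scalar, together with an unbiased estimate of that scalar.

**Definition 3.2.** A random pair $(Y,K)\in\mathbb R^d\times\mathbb R$ is a *scaled estimate* of $Pf$ if $\mathbb EY=(\mathbb EK)\,Pf$. Its *residual* is $Y-K\,Pf$.

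Our scaled estimates come from a damped quantum walk that appends samples to a list without recording when they were produced. The amplitude of each value $x$ is a known linear filter applied to one common signal. Inverting the filter gives an exact formula for the bias, and a second run of the walk estimates it.

Several ingredients come from earlier work. The local step is a damped version of the complex phase of Kothari and O'Donnell [6]. The list follows the sequential composition of transducers [13], which were applied to mean estimation in [14]. Feeding in a wave packet follows [15], and the Fourier readout is Jordan's [16], as used in [7, 8].

We tune the walk with a form of Hamoudi's quantile estimator [5], which is based on quantum maximum finding [17]. Below, $A$ and $B$ always denote nonnegative functions that are used only in the analysis. All proofs are in the appendix.

**Lemma 3.3.** Let $R\ge0$ be a known function, $\theta\in[1,2]$ and $m\ge1$. Put $F(\tau)=P\min\{1,(R/\tau)^\theta\}$ for $\tau>0$, and $F(0)=P(R>0)$. A procedure $\mathtt{Threshold}(R,\theta,m)$ uses $O(m)$ queries and returns $\tau\ge0$ with $\mathbb EF(\tau)\lesssim m^{-2}$. Whenever $R\le A+B$ and $\nu,\nu'\in[1,\theta]$,

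$$
\|\tau\|_{L^2}+m\big\|\tau\sqrt{F(\tau)}\big\|_{L^2}\lesssim m^{2/\nu}\|A\|_\nu+m^{2/\nu'}\|B\|_{\nu'}.
$$

Measuring the list gives a dimension-free estimate. For $p\in[1,2]$ and $r=\min\{p,4/3\}$, put

$$
[B]_p=n^{2/r-2}\|B\|_r+n^{2/p-2}\|B\|_p.
$$

**Lemma 3.4.** For a known function $f$, a procedure $\mathtt{List}(f,n)$ uses $O(n)$ queries and returns a scaled estimate of $Pf$ with $\mathbb EK\gtrsim1$ and $\mathbb EK^2\lesssim1$. Whenever $|f|\le A+B$ and $p\in[1,2]$,

$$
\|Y-K\,Pf\|_{L^p}\lesssim[A]_2+[B]_p.
$$

Coupling the same walk to a Gaussian register gives a faster rate in low dimension.

**Lemma 3.5.** For $s>0$ and a known $\mathbb R^d$-valued $f$ with $|f|\le ns$, a procedure $\mathtt{Pointer}(f,s,n)$ uses $O(n)$ queries and returns a scaled estimate of $Pf$ with

$$
\mathbb EK\gtrsim\frac1{1+\|f\|_2^2/s^2},\qquad \mathbb EK^2\lesssim1,\qquad \|Y-K\,Pf\|_{L^2}\lesssim\frac{\sqrt d\,s+\|f\|_2}n.
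$$

### 3.2 The Unbiased Estimator

Algorithm 1 centers $X$ at one sample, as in [4]. It applies `Pointer` to the small values and `List` to the large ones.

> **Algorithm 1: $\mathtt{Scaled}(n)$**
>
> 1. Draw a sample $c$ of $X$, and put $R(x)=|x-c|$ and $m=n/\min\{n,d\}$.
> 2. If $d\le n$, set $b\leftarrow\mathtt{Threshold}(R,2,m)$. Otherwise set $b\leftarrow0$.
> 3. Put $f_1(x)=(x-c)\mathbf 1\{R\le b\}$ and $f_2(x)=(x-c)\mathbf 1\{R>b\}$.
> 4. If $b>0$, set $(Y_1,K_1)\leftarrow\mathtt{Pointer}(f_1,b/m,n)$. Otherwise set $(Y_1,K_1)\leftarrow(0,1)$.
> 5. Set $(Y_2,K_2)\leftarrow\mathtt{List}(f_2,n)$.
> 6. **Output** $K=K_1K_2$ and $Y=cK+Y_1K_2+K_1Y_2$.

Dividing $Y$ by $K$ would introduce bias. Instead, we run a Robbins–Monro iteration [19] on the equation $\mathbb E[Y-Kz]=0$. The iteration is affine in $z$ and starts at a classical sample, so every iterate is unbiased. The absolute constants $\lambda,J,C_1$ are fixed in Appendix A.5.

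> **Algorithm 2: Quantum Empirical Mean, $\mathtt{QEM}(n)$**
>
> 1. Draw a sample $z$ of $X$.
> 2. For each $i=0,1,\dots$ with $C_12^i\le n$, repeat $J$ times: set $(Y,K)\leftarrow\mathtt{Scaled}(2^i)$ and $z\leftarrow z+\lambda(Y-Kz)$.
> 3. **Output** $\hat\mu=z$.

Write

$$
k=\min\{n,d\},\qquad \rho_p(n)=k^{(3/2-2/p)_+}\,n^{2/p-2}.
$$

**Theorem 3.6.** $\mathtt{QEM}(n)$ makes at most $n$ queries, and $\mathbb E\hat\mu=\mu$ for every oracle. There is an absolute constant $C$ such that, for every $X$ and every $p\in[1,2]$:

(a) $\|\hat\mu-\mu\|_{L^p}\le C\rho_p(n)\,\|X-\mu\|_{L^p}$.

(b) $\|\hat\mu-\mu\|_{L^p}\le C\,\|\bar X_N-\mu\|_{L^p}$, where $N=\lfloor n^2/k\rfloor$.

**Remark 3.7.** The walk explains the index $4/3$. It produces the value $x$ about $n\,h(x)P(x)$ times, for a weight $h$ that we choose subject to $\|h\|_2\lesssim1$. The importance-sampling variance is then of order $P(|f|^2/h)/n$. By Hölder's inequality,

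$$
\inf_{\|h\|_2\le1}P(|f|^2/h)=\|f\|_{4/3}^2,
$$

with optimizer $h\propto|f|^{2/3}$. All scales of $|f|$ are sampled in the same run, so no logarithm appears at $p=4/3$.

### 3.3 Optimality

Fix $p\in(1,2]$ and let $0<\epsilon<\sigma$. Luo et al. [1, Theorems 3.9 and 3.10] prove two lower bounds over the class (1). Error $\epsilon$ with probability $2/3$ requires $\Omega(N_p)$ queries, and an unbiased estimate with $L^p$ error $\epsilon$ requires $\Omega(N_p)$ expected queries.

**Corollary 3.8.** Both tasks have query complexity $\Theta(N_p)$, with constants depending only on $p$, and `QEM` attains it. Moreover, $n$-query estimators satisfying

$$
\mathbb E|\hat\mu-\mu|^p\le C_p\,(n^2)^{1-p}\,\mathbb E|X-\mu|^p
$$

for all $n$, $d$ and $X$ exist if and only if $p\le4/3$.

For scalars, the usual quantum Cramér–Rao argument [20] gives optimality on each input.

**Proposition 3.9.** Let $d=1$. Suppose an estimator makes at most $n$ queries and is unbiased with finite variance for every oracle. Then its variance is at least $\operatorname{Var}(X)/n^2$ for every oracle. The variance of $\mathtt{QEM}(n)$ is at most $C^2\operatorname{Var}(X)/n^2$.

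## 4 Stochastic Optimization with an Unknown Tail Index

`QEM` can replace a mini-batch directly. Let $\mathcal F$ have an $L$-Lipschitz gradient, with $\mathcal F(x_0)-\inf\mathcal F\le\Delta$. As in [1], assume that at each point $x$ we have a sampling oracle for a vector with mean $\nabla\mathcal F(x)$ satisfying (1).

**Corollary 4.1.** Let $g_t$ be the output of $\mathtt{QEM}(n)$ at $x_t$, and set $x_{t+1}=x_t-\sqrt{\Delta/(LT)}\,g_t/|g_t|$, with no move if $g_t=0$. Then $T$ steps use at most $nT$ queries, and

$$
\frac1T\sum_{t<T}\mathbb E|\nabla\mathcal F(x_t)|\le5\sqrt{L\Delta/T}+8C\sigma\rho_p(n).
$$

**Comparison with `QNSGD`.** The method of [1] passes $\sigma$ and $p$ to its gradient estimator. Here one run satisfies the bound for every valid pair $(\sigma,p)$.

## 5 Conclusion

A fixed budget, exact unbiasedness and adaptation to the tails together cost only a constant factor in quantum mean estimation. The resulting estimator determines the query complexity up to constants for every tail index and dimension. It stores $O(n)$ sample registers coherently, and we make no claim about gate complexity. Whether less memory suffices remains open.

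## A Proofs in Section 3

### A.1 Proof of Lemma 3.3

Let $V=R(X)\,\Upsilon^{-1/\theta}$, where $\Upsilon$ is uniform on $(0,1)$ and is prepared in an ancilla. Then $\Pr(V>\tau)=F(\tau)$.

We use the search procedure of [18, Theorem 3]. For an event of unknown probability $a>0$, it samples from the conditional law using $O(a^{-1/2})$ expected queries. It consists of separate attempts, and an attempt with $\ell$ queries succeeds with probability $\sin^2(\ell\arcsin\sqrt a)\le\ell^2a$.

Start at $\tau=0$. Repeatedly search for the event $V>\tau$, and replace $\tau$ by the value found. Stop before any attempt that would take the total cost above $m$.

While $\tau\le v$, an attempt of cost $\ell$ finds a value above $v$ with probability at most $\ell^2F(v)$. The squared costs sum to at most $m^2$, so $\Pr(\tau>v)\le m^2F(v)$.

Without the stopping rule, each completed search at least halves $F(\tau)$ with probability at least $1/2$. Thus at most two searches in expectation start with $F(\tau)\in(2^{-j-1},2^{-j}]$. Summing over $j$, the expected cost of reaching $F(\tau)\le u$ is $O(u^{-1/2})$. Markov's inequality gives $\Pr(F(\tau)>u)\lesssim(m^2u)^{-1/2}$ for the stopped run.

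`Threshold` returns the median of five independent runs. Since $F$ is monotone, the median satisfies

$$
\Pr(\tau>v)\le10\,(m^2F(v))^3,\qquad \Pr(F(\tau)>u)\lesssim(m^2u)^{-3/2}.
$$

Integrating the second bound gives $\mathbb EF(\tau)\lesssim m^{-2}$.

Put $M=4(m^{2/\nu}\|A\|_\nu+m^{2/\nu'}\|B\|_{\nu'})$. If $M=0$, then $\tau=0$. Otherwise, the inequality

$$
\min\{1,(R/v)^\theta\}\le2(A/v)^\nu+2(B/v)^{\nu'}
$$

gives $m^2F(v)\le M/v$ for $v\ge M$. Hence $\mathbb E\tau^2\le M^2+\int_M^\infty20v(M/v)^3\,dv=21M^2$. Finally, $v^2F(v)$ is nondecreasing, so $m\tau\sqrt{F(\tau)}\le\max\{\tau,M\}$. ∎

### A.2 The Damped Walk

Fix known real functions $h$ and $y$ with $1\le h\le2n$, and put

$$
Z=h+iy,\qquad L=\frac{|1+Z|}h,\qquad T=4n.
$$

Then $1\le L\le2+|y|/h$. Functions of $x$ act on $\mathcal H$ through its value register.

Let $\mathcal M=\bigoplus_{\ell\ge0}(\mathbb C\bot\oplus\mathcal H)^{\otimes\ell}$ be the space of lists, where $\bot$ is a blank entry. Write $\varnothing$ for the empty list. The walk acts on triples

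$$
(\xi,a,u)\in\ell^2(\{1,2,\dots\})\oplus\mathcal M\oplus(\mathcal M\otimes\mathcal H).
$$

One step $U$ is the composition of three isometries.

1. **Split.** With $\chi=(1+Z)^{-1}u$, replace $u$ by the pair $((1-Z)\chi,\ 2\sqrt h\,\chi)$. This preserves norms because $|1-Z|^2+4h=|1+Z|^2$.
2. **Reflect.** Reflect $(a,(1-Z)\chi)$ about the subspace $\{(\alpha,\alpha\otimes\psi):\alpha\in\mathcal M\}$. This is a fixed reflection conjugated by a controlled $O_X$, so it costs two queries.
3. **Append.** Append $\bot$ to the reflected $a$, and regard $2\sqrt h\,\chi$ as a list with one more entry. Shift $\xi$, moving $\xi(1)$ to the empty list. These three contributions to $\mathcal M$ are orthogonal.

In formulas, with $\alpha=\frac12\big(a+\langle\psi|(1-Z)\chi\big)\in\mathcal M$,

$$
\begin{aligned}
\xi^+(j)&=\xi(j+1),\\
a^+&=\xi(1)\varnothing+(2\alpha-a)\otimes\bot+2\sqrt h\,\chi,\\
u^+&=2\alpha\otimes\psi-(1-Z)\chi.
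\end{aligned}\tag{3}
$$

Only lists of length at most $T$ occur in $T$ steps.

Let $\xi$ be the unit vector proportional to $\sin\frac{\pi(j-1)}{n+1}$ for $1\le j\le n+1$, and zero elsewhere. Put $\phi_t=U^t(\xi,0,0)$, with associated vectors $a_t,u_t,\chi_t,\alpha_t$. A prime denotes a forward difference in $t$, so that $\phi'_t=\phi_{t+1}-\phi_t=U^t\phi'_0$.

Since $\xi(1)=0$, the vector $\phi'_0=(\xi^+-\xi,0,0)$ does not depend on the oracle. For all $t$,

$$
\|\phi'_t\|=\eta:=2\sin\frac\pi{2n+2}\le\frac\pi n.
$$

In particular, $\|\alpha_t\|\le1$, $\|\alpha'_t\|\le\eta$ and $\|u'_t\|\le\eta$.

By induction, $\chi_t=\sum_x\sqrt{P(x)}\,\chi_t(x)\otimes|x\rangle|\psi_x\rangle$ with $\chi_t(x)\in\mathcal M$. We write $u_t(x)=(1+Z(x))\chi_t(x)$ and suppress the argument of $Z$, $h$ and $L$. The last line of (3) becomes

$$
(1+Z)\chi_{t+1}(x)=2\alpha_t-(1-Z)\chi_t(x),\qquad\chi_0(x)=0. \tag{4}
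$$

Rearranging gives the identity on which unbiasedness rests:

$$
\alpha_t=\chi_t(x)+\tfrac12u'_t(x)\qquad\text{for every }x. \tag{5}
$$

Solving (4) gives $\chi_t(x)=\sum_{j<t}\frac2{1+Z}\big(\frac{Z-1}{Z+1}\big)^j\alpha_{t-1-j}$. The absolute values of these coefficients sum to at most

$$
\frac2{|1+Z|-|1-Z|}=\frac{|1+Z|+|1-Z|}{2h}\le L. \tag{6}
$$

The same formula holds for the primed vectors. Therefore

$$
\|\chi_t(x)\|\le L,\qquad\|\chi'_t(x)\|\le\eta L,\qquad\|\chi_t(x)-\alpha_t\|\le\tfrac12\eta hL^2. \tag{7}
$$

Define

$$
\kappa=\frac1T\sum_{t<T}\|\alpha_t\|^2,\qquad w(x)=\frac1T\sum_{t<T}\|\chi_t(x)\|^2.
$$

Both readouts below estimate $P(wf)$ without bias. The next two lemmas show that $\kappa$ is not small, and that the weight $w(x)$ can be replaced by the constant $\kappa$.

**Lemma A.1.** $\kappa\ge1/(22\,P(h^2L^4))$.

*Proof.* By (6) and Young's convolution inequality, $\sum_{t<T}\|u_t\|^2\le P(h^2L^4)\,T\kappa$. The definition of $\alpha_t$ gives $\|a_t\|\le2\|\alpha_t\|+\|u_t\|$. For $t\ge n+1$, the first component of $\phi_t$ vanishes. Hence

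$$
\frac T2\le\sum_{t<T}\big(\|a_t\|^2+\|u_t\|^2\big)\le\sum_{t<T}\big(8\|\alpha_t\|^2+3\|u_t\|^2\big)\le11\,P(h^2L^4)\,T\kappa.\qquad∎
$$

**Lemma A.2.** With at most $2T$ queries, one can sample a real weight $W$ and a point $X^*$ such that, for all $f$, all $\varphi\ge0$ and all $p\in[1,2]$,

$$
\mathbb E[Wf(X^*)]=P((\kappa-w)f),\qquad\mathbb E[|W|^p\varphi(X^*)]\lesssim n^{2-2p}P(L^4\varphi).
$$

*Proof.* Choose $t$ uniformly from $\{0,\dots,T-1\}$. Apply $U^t$ to $(|0\rangle\phi_0+|1\rangle\phi'_0/\eta)/\sqrt2$, and measure whether the walk is in its third component. If it is not, put $W=0$ and choose $X^*$ arbitrarily.

Otherwise, measure the value $X^*=x$ in the factor $\mathcal H$. Let $W$ be the outcome of measuring, on the extra qubit, the observable

$$
\Gamma_x=\begin{pmatrix}0&\eta/(1+\bar Z)\\ \eta/(1+Z)&\eta^2/2\end{pmatrix}.
$$

The unnormalized state for outcome $x$ is $\sqrt{P(x)/2}\,\big(|0\rangle u_t(x)+|1\rangle u'_t(x)/\eta\big)$. By (5),

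$$
\begin{aligned}
\mathbb E[W\mathbf 1\{X^*=x\}\mid t]
&=P(x)\Big(\operatorname{Re}\langle\chi_t(x),u'_t(x)\rangle+\tfrac14\|u'_t(x)\|^2\Big)\\
&=P(x)\big(\|\alpha_t\|^2-\|\chi_t(x)\|^2\big).
\end{aligned}
$$

Averaging over $t$ proves the first claim.

By (7), outcome $x$ has probability at most $P(x)h^2L^4$. On that outcome, $|W|\le\eta/h+\eta^2/2\lesssim1/(nh)$. The second claim follows from $h^{2-p}\le2n^{2-p}$. ∎

### A.3 Proof of Lemma 3.4

Take $y=0$, so that $L\le2$. Prepare $\phi_T$ and measure the values in the list. The first component counts as the empty list, and in the third component we measure only the factor $\mathcal M$. For the non-blank values $x_1,x_2,\dots$, define

$$
N_f=\sum_i\frac{f(x_i)}{h(x_i)},\qquad Sf=\frac{N_f}{4T}.
$$

Thus $S$ is a random nonnegative measure.

**Lemma A.3.** For every vector-valued $f$, we have $\mathbb E\,Sf=P(wf)$ and

$$
\|Sf\|_{L^2}\lesssim|Pf|+\frac{P(h|f|)}n+\Big(\frac{P(|f|^2/h)}n\Big)^{1/2}.
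$$

*Proof.* Let $G$ be a function of the non-blank values in the list, and let $G^x$ be its value after $x$ is appended. Write $\langle G\rangle_t$ for its expectation in $\phi_t$. The split and the reflection commute with $G$, and only the term $2\sqrt h\,\chi$ appends a value. Hence

$$
\langle G\rangle_{t+1}-\langle G\rangle_t=4\sum_xP(x)h(x)\big\langle\chi_t(x),(G^x-G)\chi_t(x)\big\rangle. \tag{8}
$$

Taking $G=N_f$ and summing over $t$ proves the first claim.

Put $M^2=\max_{t\le T}\langle|N_f|^2\rangle_t$. The definition of $\alpha_t$ gives $\||N_f|\alpha_t\|\le M$, and (6) then gives $\||N_f|\chi_t(x)\|\le2M$. Together with (7), this yields

$$
\big|\langle\chi_t(x),(f(x)\cdot N_f)\chi_t(x)\rangle-\langle\alpha_t,(f(x)\cdot N_f)\alpha_t\rangle\big|\le6\eta\,h(x)|f(x)|M.
$$

The $P$-average of the second inner product has absolute value at most $|Pf|M$.

For $G=|N_f|^2$, we have $G^x-G=2f(x)\cdot N_f/h+|f(x)|^2/h^2$. Summing (8) therefore gives

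$$
M^2\le T\big(8|Pf|M+48\eta\,P(h|f|)M+16P(|f|^2/h)\big).
$$

Solving for $M$ and dividing by $4T$ proves the second claim. ∎

**The procedure.** Put $R=|f|$ and $\tau=\mathtt{Threshold}(R,4/3,n)$. Choose

$$
h=\begin{cases}1,&R=0,\\ \max\{1,n(R/\tau)^{2/3}\},&0<R\le\tau,\\ n,&R>\tau.\end{cases}
$$

Obtain $S$ and $(W,X^*)$ from two runs, and return

$$
Y=Sf+Wf(X^*),\qquad K=S1+W.
$$

**The scale.** Let $I=\mathbf 1\{R>\tau\}$ and $D=n^{-2}+F(\tau)$. Then

$$
Ph^2\le n^2D,\qquad PI\le D,\qquad\mathbb ED\lesssim n^{-2}.
$$

Given $\tau$, Lemmas A.2 and A.3 show that $(Y,K)$ has mean $\kappa\,(Pf,1)$ and that $\|S1\|_{L^2}+\|W\|_{L^2}\lesssim1$. So $(Y,K)$ is a scaled estimate with $\mathbb EK^2\lesssim1$. Lemma A.1 and Jensen's inequality give $\mathbb EK\gtrsim1/(n^2\,\mathbb ED)\gtrsim1$.

**The residual.** Condition on $\tau$ and put $f_0=f(1-I)$. Then

$$
Y-K\,Pf=S(f_0-Pf_0)+S(fI)-P(fI)\,S1+W(f(X^*)-Pf).
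$$

The choice of $h$ gives $P(|f_0|^2/h)\le\tau^2F(\tau)/n$ and $I\le h/n$. Applying Lemma A.3 to the first term, we obtain

$$
\|Y-K\,Pf\|_{L^p}\lesssim\frac{\tau\sqrt{F(\tau)}}n+\frac{PR}{\sqrt n}+\|\Lambda(R)\|_{L^p}, \tag{9}
$$

where $\Lambda$ is the positive linear map

$$
\Lambda(B)=\frac{P(hB)+Ph\cdot PB}n+S(BI)+|W|\big(B(X^*)+PB\big).
$$

We claim that $\|\Lambda(B)\|_{L^p}\lesssim D^{1-1/p}\|B\|_p$ for every $p\in[1,2]$. We check the three terms in turn.

- Let $q\ge2$ be conjugate to $p$. Since $h/n\le1$, we have $\|h/n\|_q\le D^{1/q}$. Hölder's inequality bounds the first term.
- By Lemma A.3, the map $B\mapsto S(BI)$ has norm at most $4$ on $L^1$, and norm $\lesssim\sqrt{PI}+1/n\lesssim\sqrt D$ on $L^2$. Riesz–Thorin interpolation bounds the second term.
- Lemma A.2 and $n^{-2}\le D$ bound the third term.

Now use $\Lambda(R)\le\Lambda(A)+\Lambda(B)$, applying the claim to $A$ with exponent $2$ and to $B$ with exponent $p$. Then take the $L^p$ norm of (9) over $\tau$.

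By Jensen's inequality, the last term contributes $\lesssim n^{-1}\|A\|_2+n^{2/p-2}\|B\|_p$. By Lemma 3.3 with $\nu=4/3$ and $\nu'=r$, the first contributes $\lesssim n^{-1/2}\|A\|_{4/3}+n^{2/r-2}\|B\|_r$. The middle term obeys the latter bound as well, since $2/r-2\ge-1/2$. The total is $\lesssim[A]_2+[B]_p$. ∎

### A.4 Proof of Lemma 3.5

**The procedure.** Put $v=(f/s,1)\in\mathbb R^{d+1}$ and $h=|v|\in[1,2n]$. For $g\in\mathbb R^{d+1}$, consider the walk with $y=g\cdot v$. Write $\mathbb E_g$ for the standard Gaussian average. Since $L\le2+|g\cdot v|/|v|$, we have $\mathbb E_gL(x)^4\lesssim1$ for every $x$.

Let $\gamma(g)$ be the square root of the Gaussian density. Running the walk controlled on $g$ prepares $\Phi(g)=\gamma(g)\phi_T(g)$. Measure the commuting observables $Q=i\nabla_g$ by a Fourier transform. In a second run, draw $g$ classically and obtain $(W,X^*)$ from Lemma A.2. Define the output by

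$$
(Y/s,K)=\frac Q{2T}+Wv(X^*).
$$

Fix $e\in\mathbb R^{d+1}$. Let $\partial$ be the derivative in $g$ along $e$, and put $\zeta=e\cdot v$, so that $\partial Z=i\zeta$. The vector $\phi_T(g)$ is smooth with bounded derivatives, so $\Phi$ lies in the domain of $Q$.

**The scale.** Only the split depends on $g$. Its derivative, applied to $u$, is $-\frac{2i\zeta}{1+Z}(\chi,\sqrt h\,\chi)$. Since $1-\bar Z+2h=1+Z$,

$$
\langle\phi_{t+1},i\partial\phi_{t+1}\rangle-\langle\phi_t,i\partial\phi_t\rangle
=\langle U\phi_t,i(\partial U)\phi_t\rangle
=2\sum_xP(x)\zeta(x)\|\chi_t(x)\|^2.
$$

Also $\partial\phi_0=0$ and $\int\gamma\,\partial\gamma=0$. Hence $\mathbb EQ=2T\,\mathbb E_gP(wv)$.

By Lemma A.2, the output $(Y,K)$ has mean $(\mathbb E_g\kappa)(Pf,1)$. Lemma A.1 and Jensen's inequality give

$$
\mathbb E_g\kappa\gtrsim\frac1{Ph^2}=\frac1{1+\|f\|_2^2/s^2}.
$$

**The second moments.** Define

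$$
\tilde\phi_t=\partial\phi_t-(0,0,i\zeta\chi_t)=(0,\partial a_t,(1+Z)\partial\chi_t),\qquad\beta_t=\langle\psi|\,i\zeta\chi_t.
$$

When (3) is applied to $\tilde\phi_t$, the associated vectors $\chi$ and $\alpha$ are $\partial\chi_t$ and $\partial\alpha_t+\beta_t/2$. Comparing with the derivative of (3) gives

$$
\tilde\phi_{t+1}=U\tilde\phi_t-\big(0,\ \beta_t\otimes\bot,\ \beta_t\otimes\psi+i\zeta\chi'_t\big),\qquad\tilde\phi_0=0.
$$

By (5) and Cauchy–Schwarz,

$$
\|\beta_t\|\le|P\zeta|+\tfrac12\|\zeta\|_2\|u'_t\|\le|P\zeta|+\eta\|\zeta\|_2.
$$

By (7), $\|\zeta\chi'_t\|\le\eta\|\zeta L\|_2$ and $\|\zeta\chi_T\|\le\|\zeta L\|_2$. Since $U$ is an isometry and $T\eta\le4\pi$, summing over $t$ yields

$$
\|\partial\phi_T\|\lesssim n|P\zeta|+\|\zeta L\|_2.
$$

Because $\operatorname{Re}\langle\phi_T,\partial\phi_T\rangle=0$, we have $\mathbb E(e\cdot Q)^2=\|\partial\Phi\|^2=|e|^2/4+\mathbb E_g\|\partial\phi_T\|^2$. Adding the bound of Lemma A.2 for the second run gives

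$$
\|e\cdot(Y/s,K)\|_{L^2}\lesssim|P\zeta|+\frac{|e|+\|\zeta\|_2}n. \tag{10}
$$

Let $e_1,\dots,e_{d+1}$ be the coordinate vectors. Taking $e=e_{d+1}$ gives $\mathbb EK^2\lesssim1$. Taking $e=se_j-(Pf_j)e_{d+1}$, where $f_j$ is the $j$-th coordinate of $f$, gives $\zeta=f_j-Pf_j$ and $P\zeta=0$. Squaring (10) and summing over $j\le d$,

$$
\mathbb E|Y-K\,Pf|^2\lesssim\frac{ds^2+|Pf|^2+\|f-Pf\|_2^2}{n^2}=\frac{ds^2+\|f\|_2^2}{n^2}.\qquad∎
$$

### A.5 Proof of Theorem 3.6

Fix $p\in[1,2]$ and nonnegative functions $A_0,B_0$ with $|x-\mu|\le A_0(x)+B_0(x)$. Put

$$
\mathcal E(n)=\rho_2(n)\|A_0\|_2+\rho_p(n)\|B_0\|_p.
$$

We prove that $\|\hat\mu-\mu\|_{L^p}\lesssim\mathcal E(n)$, and then choose $A_0$ and $B_0$.

**Lemma A.4.** There are absolute constants $c_0,C_0>0$ such that $\mathtt{Scaled}(n)$ uses $O(n)$ queries and satisfies

$$
\mathbb EY=(\mathbb EK)\mu,\qquad\mathbb EK\ge c_0,\qquad\mathbb EK^2\le C_0,\qquad\|Y-K\mu\|_{L^p}\lesssim\mathcal E(n).
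$$

*Proof.* Let $f_1,f_2$ be as in Algorithm 1. The call to `Pointer` is valid because $|f_1|\le b\le n(b/m)$. Given $c$ and $b$, the two pairs are independent, and

$$
Y-K\mu=(Y_1-K_1Pf_1)K_2+K_1(Y_2-K_2Pf_2). \tag{11}
$$

This has mean zero. Also $\mathbb EK^2\lesssim1$.

Let $F$ be the function associated with step 2. If $b>0$, then $\|f_1\|_2^2\le b^2F(b)$, so $\mathbb E[K\mid c,b]\gtrsim1/(1+m^2F(b))$. If $b=0$, then $\mathbb E[K\mid c,b]\gtrsim1$. Lemma 3.3 and Jensen's inequality give $\mathbb EK\gtrsim1$.

By (11) and conditional independence, it remains to bound the two residuals. Fix $c$, and put $A=A_0+A_0(c)$ and $B=B_0+B_0(c)$, so that $R\le A+B$.

The first residual vanishes if $d>n$. Otherwise $k=d$, and Lemmas 3.5 and 3.3 bound its $L^2$ norm by a constant times

$$
\frac1n\Big\|\frac{\sqrt k\,b}m+b\sqrt{F(b)}\Big\|_{L^2}
\lesssim\frac{\sqrt k}{mn}\big(m\|A\|_2+m^{2/p}\|B\|_p\big)
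\le\rho_2(n)\|A\|_2+\rho_p(n)\|B\|_p.
$$

For the second residual, let $I=\mathbf 1\{R>b\}$, so that $|f_2|\le AI+BI$. We have $\mathbb E[PI]\lesssim(k/n)^2$, by Lemma 3.3 if $d\le n$ and trivially otherwise. Hölder's inequality gives

$$
[BI]_p\le\big(n^{2/r-2}(PI)^{1/r-1/p}+n^{2/p-2}\big)\|B\|_p.
$$

Here $0\le1/r-1/p\le1/4$. By Jensen's inequality, the $L^2$ norm of the right side over $b$ is

$$
\lesssim k^{2/r-2/p}n^{2/p-2}\|B\|_p=\rho_p(n)\|B\|_p.
$$

The same calculation with $p=2$ applies to $[AI]_2$. Lemma 3.4 thus bounds the second residual by the same quantity as the first. Taking the $L^p$ norm over the sample $c$ gives $\lesssim\mathcal E(n)$. ∎

**The iteration.** Put $\lambda=c_0/C_0$. Then $\mathbb E(1-\lambda K)^2\le\vartheta^2:=1-c_0^2/C_0<1$. Choose $J\ge1$ with $\vartheta^J\le1/4$. Choose $C_1$ so that the initial sample and levels $0,\dots,\ell$ cost at most $C_12^\ell$ queries for every $\ell$. Algorithm 2 then makes at most $n$ queries.

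One update satisfies

$$
z^+-\mu=(1-\lambda K)(z-\mu)+\lambda(Y-K\mu),
$$

with $(Y,K)$ independent of $z$. So $\mathbb Ez=\mu$ implies $\mathbb Ez^+=\mu$, which proves unbiasedness.

Let $\delta_i$ be the $L^p$ error after level $i$. The same identity gives

$$
\delta_i\le\tfrac14\delta_{i-1}+O(\mathcal E(2^i)),\qquad\delta_{-1}\le\mathcal E(1).
$$

The function $n\,\mathcal E(n)$ is nondecreasing. For the last level $\ell$, we have $2^\ell\le n<2C_12^\ell$, and hence

$$
\delta_\ell\lesssim\sum_{i\le\ell}4^{i-\ell}\mathcal E(2^i)\le2\,\mathcal E(2^\ell)\le4C_1\,\mathcal E(n).
$$

If no level is run, then $n<C_1$ and the error is at most $\mathcal E(1)\le C_1\mathcal E(n)$. Thus $\|\hat\mu-\mu\|_{L^p}\lesssim\mathcal E(n)$ in all cases.

**Part (a).** Take $A_0=0$ and $B_0(x)=|x-\mu|$.

**Part (b).** We use a standard decomposition (compare [21]) and include its proof. For independent copies $X_1,\dots,X_N$, put $H=(\sum_i|X_i-\mu|^2)^{1/2}$ and $\tau=4\|H\|_{L^p}$. We may assume $\tau>0$. Symmetrization and the Khintchine–Kahane inequality give

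$$
\tau\lesssim N\|\bar X_N-\mu\|_{L^p}.
$$

Markov's inequality gives $\Pr(H>\tau)\le1/4$.

Take $A_0=|x-\mu|\mathbf 1\{|x-\mu|\le\tau\}$ and $B_0=|x-\mu|-A_0$. The events that $i$ is the only index with $|X_i-\mu|>\tau$ are disjoint. Hence $\mathbb EH^p\ge\frac34N\|B_0\|_p^p$.

Next, $V=\sum_iA_0(X_i)^2\le H^2$ has variance at most $\tau^2\,\mathbb EV$. If $\mathbb EV\ge8\tau^2$, Chebyshev's inequality would give $\Pr(V>4\tau^2)\ge1/2$, a contradiction. Therefore

$$
\sqrt N\,\|A_0\|_2+N^{1/p}\|B_0\|_p\lesssim\tau.
$$

Finally, $(3/2-2/p)_+\le1-1/p$ on $[1,2]$, so $\rho_p(n)\le N^{1/p-1}$ and $\rho_2(n)\le N^{-1/2}$. Thus $\mathcal E(n)\lesssim\tau/N\lesssim\|\bar X_N-\mu\|_{L^p}$. ∎

### A.6 Proofs of Corollary 3.8 and Proposition 3.9

*Proof of Corollary 3.8.* For $p\le4/3$, we have $\rho_p(n)=n^{2/p-2}$. For $p>4/3$, we have $\rho_p(n)=\min\{d^{3/2-2/p}n^{2/p-2},\,n^{-1/2}\}$. In both cases, $C\sigma\rho_p(n)\le\epsilon/3$ holds for some $n=O(N_p)$. This solves the unbiased task, and Markov's inequality solves the other.

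The displayed inequality for $p\le4/3$ is Theorem 3.6(a). For $p>4/3$, it would give error $\epsilon$ with probability $2/3$ from $O((\sigma/\epsilon)^{p/(2(p-1))})=o((\sigma/\epsilon)^2)$ queries in every dimension. This contradicts the lower bound (2). ∎

*Proof of Proposition 3.9.* Let $\sigma^2=\operatorname{Var}(X)>0$. Compose $O_X$ with the rotation by angle $\theta$ from $\psi$ toward the orthogonal unit vector $(x-\mu)\psi/\sigma$. The result is a sampling oracle within distance $|\theta|$ of $O_X$, with mean $\mu_\theta=\mu+2\sigma\theta+O(\theta^2)$.

Defer all measurements, so that the estimator measures a fixed observable $G$ in a state $\Psi_\theta$. Then $\|\Psi_\theta-\Psi_0\|\le n|\theta|$. Unbiasedness gives

$$
|\mu_\theta-\mu|\le n|\theta|\big(\|(G-\mu)\Psi_\theta\|+\|(G-\mu)\Psi_0\|\big).
$$

The state $\Psi_\theta$ is a trigonometric polynomial in $\theta$. Its values therefore span a finite-dimensional subspace of the domain of $G$, and $\|(G-\mu)\Psi_\theta\|$ is continuous. Dividing by $|\theta|$ and letting $\theta\to0$ gives $\|(G-\mu)\Psi_0\|\ge\sigma/n$.

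The bound for `QEM` is Theorem 3.6(a) with $d=1$ and $p=2$. ∎

## B Proof in Section 4

*Proof of Corollary 4.1.* For a normalized step of length $s$, [22, Lemma 2] states that

$$
\mathcal F(x_{t+1})-\mathcal F(x_t)\le-\frac s3|\nabla\mathcal F(x_t)|+\frac{8s}3|g_t-\nabla\mathcal F(x_t)|+\frac{Ls^2}2.
$$

The inequality also holds when $g_t=0$ and no move is made. Theorem 3.6(a) gives $\mathbb E|g_t-\nabla\mathcal F(x_t)|\le C\sigma\rho_p(n)$. Summing over $t$ bounds the average expected gradient norm by

$$
\frac{3\Delta}{sT}+\frac{3Ls}2+8C\sigma\rho_p(n).
$$

Substituting $s=\sqrt{\Delta/(LT)}$ completes the proof. ∎
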